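\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\tilde O}

\title{\bf Exact Between-Ride Routing with Rational Data\\ in Near-Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driver who has dropped off a passenger must decide where to go until the next request arrives. Schneider, Kuan, Roozbehani and Dahleh studied this problem under the condition that no road is a better place to wait than both of its ends. They showed that an optimal policy without cycles can be found with $O(n|E|)$ arithmetic operations on a network with $n$ nodes and edge set $E$. Label-setting methods make the number of operations near-linear. However, the numbers involved can have $\Omega(n)$ digits, so these methods still take quadratic time when run exactly. We remove this cost. Assume the same condition, rational pickup probabilities, and rational profits scaled to $[-1,1]$. We find an exactly optimal policy in expected time $L\log^{O(1)}L$, where $L$ is the length of the input in bits and all arithmetic is paid for. A deterministic version takes time $L^{1+o(1)}$. The main tool is a data structure that exactly compares the values of long compositions of affine maps without writing those values down.
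\end{abstract}

\section{Introduction}

Drivers for ride-hailing services spend a substantial part of each shift without a passenger. The route taken during this time determines how soon the next request arrives, what it pays, and how much fuel is used. Routing advice has to cover a whole city and has to be recomputed when conditions change, so its cost should be close to the cost of reading the map.

Schneider, Kuan, Roozbehani and Dahleh \cite{SKRD} modeled this decision as a stochastic shortest path problem. They assumed that the best places to wait are nodes of the network. They proved that some optimal policy then has no cycles, and they computed one with $O(n|E|)$ arithmetic operations.

This paper asks how much time an exact solution takes. The value of a route involves the product of the probabilities of remaining unmatched on its edges. If the data are fractions with $b$-bit numerators and denominators, the values can have $\Theta(nb)$ bits, and two competing routes can agree in $\Omega(nb)$ leading digits. Up to logarithmic factors, the algorithm of \cite{SKRD} therefore takes time $n^2|E|b$. The best earlier bound that we know, obtained by running a label-setting method on exact fractions, is $n|E|b$.

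We reduce this to $|E|b$ in expectation, again up to logarithmic factors, for rational data and under the assumption of \cite{SKRD}. This is near-linear in the size of the input. The output is always correct, and randomness can be removed at the cost of a subpolynomial factor. Without the assumption, the same time suffices to test a given policy for optimality and to perform one step of policy iteration.

Earlier work on problems of this type mostly counts arithmetic operations. Andrews and Vladimirsky \cite{AV} gave a Dijkstra-like method for randomly terminated processes under a closely related assumption; see also Knuth \cite{Knuth}. Our outer loop is their method, and we claim no novelty for it. General deterministic discounted processes are treated in \cite{MTZ,Kar}, and recent algorithms for undiscounted shortest paths appear in \cite{DMSY,HLLZ}. All of these bounds charge one unit for an operation on numbers of any length. Interior point methods for generalized flow \cite{JKLS} give approximate solutions in time polynomial in the number of digits requested, and separating two routes can require $\Omega(nb)$ digits.

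The closest earlier work is that of Karczmarz, Nadara and Soko{\l}owski \cite{KNS}. They gave a randomized near-linear algorithm for exact undiscounted shortest paths with short nonnegative rational weights. We take the overall design of our data structure from them. Sparser and sparser sets of tree nodes store more and more digits, and nodes involved in near ties are grouped into sorted clusters of small diameter.

Our work complements theirs by handling discounting. The additive case rests on the fact that a translation by a short fraction that almost fixes a number must be the identity. This is false for the affine maps that arise in between-ride routing, because such a map has a fixed point and the values of long routes can converge to it. We restore a usable form of the fact by measuring every error relative to the distance from the nearest short fraction. We then show that this accuracy can be maintained with few stored digits. We also give a deterministic clustering rule.

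Section \ref{model} describes the model and the input. Section \ref{results} states the theorems and proves two facts, one on near ties and one on clustering. Section \ref{alg} presents the algorithm and its analysis, and Section \ref{impl} supplies the arithmetic routines.

\section{Technical Model}\label{model}

This section recalls the model of \cite{SKRD} and then specifies how running time is measured. The driver has wage rate $w$ and pays $f\ge0$ per unit distance. Requests arrive as a Poisson process whose rate depends on the location, and the first request ends the between-ride period.

\subsection{Road Network Model}

The network is a directed graph $G=(N,E)$ with $|N|=n$. We treat waiting separately, so $E$ has no loops. An edge $e$ has request rate $Q_e>0$, expected ride profit $R_e$, travel time $T_e>0$ and speed $S_e$. Put
\[
p_e=1-\exp(-Q_eT_e)\in(0,1),\qquad c_e=R_e-\frac{w+fS_e}{Q_e}.
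\]
If continuing from the end of $e$ is worth $x$, then driving along $e$ is worth
\[
F_e(x)=p_ec_e+(1-p_e)x .
\]
At a node $i$, with request rate $Q_i$ and ride profit $R_i$, the driver may also wait or stop working. By \cite[Proposition 1]{SKRD}, it suffices to consider waiting until a request arrives. We call the better of these two options \emph{staying}. It is worth $s_i=\max\{0,R_i-w/Q_i\}$.

The optimal expected profits satisfy Bellman's equation
\begin{equation}\label{bellman}
J^*(i)=\max\Big\{s_i,\ \max_{e=(i,j)\in E}F_e(J^*(j))\Big\},\qquad i\in N.
\end{equation}
The right side is a contraction in the maximum norm. Hence the solution is unique, and a stationary policy is optimal from every node exactly when it attains the maximum at every node.

It is assumed in \cite{SKRD} that $R_e-w/Q_e$ is at most the value of waiting at one of the two ends of $e$. As observed there, this can be arranged by placing a waiting node on each offending road. We use only the consequence
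\begin{equation}\label{assume}
c_e\le\max\{s_i,s_j\}\qquad\text{for every }e=(i,j)\in E.
\end{equation}

\subsection{Input and Running Time}

A \emph{rational instance} consists of $G$ and the numbers $p_e$, $c_e$, $s_i$, given as fractions. The unit of money is chosen so that $|c_e|\le1$ and $s_i\le1$. Let $L\ge n+|E|$ be the length of this input in bits. If the unscaled data have $b$-bit numerators and denominators, then dividing all profits by $2^b$ gives $L=O((n+|E|)(b+\log n))$.

Note that the probabilities $p_e$ themselves are the rational data. If $Q_eT_e$ is rational instead, then $p_e$ is transcendental, and our results do not cover that input format.

Time is measured on a random access machine with words of $O(\log L)$ bits, so long numbers occupy many words. The notation $\tO$ hides factors polylogarithmic in the size of the problem.

The following example shows the difficulty. Take the path $n\to n-1\to\dots\to1$, with $p_e=c_e=\frac12$ on all edges, $s_1=1$, and $s_i=\frac12$ for $i>1$. Condition \eqref{assume} holds, $L=O(n\log n)$, and
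\begin{equation}\label{example}
J^*(i)=\tfrac12+2^{-i}.
\end{equation}
Writing these values as fractions takes $\Omega(n^2)$ bits. Moreover, the map $F_e(x)=\frac14+\frac x2$ moves $J^*(n)$ by only $2^{-n-1}$, although it is far from the identity.

\section{Results}\label{results}

\begin{theorem}\label{main}
Consider a rational instance of length $L$ that satisfies \eqref{assume}. One can compute an optimal stationary policy without cycles, all actions attaining the maximum in \eqref{bellman}, and the order of the values $J^*(i)$ including ties,
\begin{enumerate}
\item[(a)] in expected time $\tO(L)$, by a randomized algorithm that never errs;
\item[(b)] in time $L\cdot2^{O(\sqrt{\log L})}$, by a deterministic algorithm.
\end{enumerate}
\end{theorem}

Theorem \ref{main} follows from a statement about affine maps.

\begin{definition}
A \emph{map} is a function $g(x)=(\alpha x+\beta)/\gamma$ with integers $\alpha,\gamma\ge1$ and $\beta$, stored as the triple $(\alpha,\beta,\gamma)$. Its \emph{size} is $\|g\|=\log_2(\max\{\alpha,\gamma\}+|\beta|)$, and its \emph{weight} is $1+\lceil\|g\|\rceil$.
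\end{definition}

Maps are strictly increasing. We compose triples without cancelling common factors, and we store $g^{-1}$ as $(\gamma,-\beta,\alpha)$. Then $\|g\circ g'\|\le\|g\|+\|g'\|$ and $\|g^{-1}\|=\|g\|$. The slope of $g$ is at most $2^{\|g\|}$.

A \emph{value tree} starts as a root $o$ with value $x_o=0$. The operation $\textsc{Insert}(v,g)$ creates a child $u$ of $v$ with value $x_u=g(x_v)$. The operation $\textsc{Compare}(u,v)$ returns the sign of $x_u-x_v$.

\begin{theorem}\label{tree}
Let $W\ge2$ be given. Consider a sequence of at most $W$ comparisons and of insertions with total weight at most $W$, in which all values lie in $[-1,1]$. The operations may depend on earlier answers. All comparisons can be answered exactly and online in expected total time $\tO(W)$, or deterministically in total time $W\cdot2^{O(\sqrt{\log W})}$.
\end{theorem}

Both theorems are proved in Section \ref{alg}. Here we first show that near ties around a short closed walk are consistent with each other. We then show how to cover the near ties by clusters of small radius.

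\begin{definition}
For an integer $P\ge0$, let $D_P(x)$ be the distance from $x$ to the nearest fraction with denominator at most $2^P$. The \emph{tolerance} of $x$ is $\tau_P(x)=2^{-P}D_P(x)$.
\end{definition}

The function $D_P$ is $1$-Lipschitz, at most $\frac12$, and nonincreasing in $P$. In particular, $\tau_P$ is $1$-Lipschitz and $\tau_{P+k}\le2^{-k}\tau_P$.

Let $\sigma$ be an integer with $\|g\|\le\sigma$ and $2\sigma\le P$. The map $g^{-1}$ multiplies both denominators and distances by at most $2^\sigma$. Applying it to the fraction that defines $D_{P-\sigma}(g(x))$ gives $D_P(x)\le2^\sigma D_{P-\sigma}(g(x))$. Therefore
\begin{equation}\label{transport}
2^\sigma\tau_P(x)\le\tau_{P-2\sigma}(g(x)).
\end{equation}

\begin{proposition}\label{cycle}
Let $k,\sigma,H$ be positive integers with $k\sigma\le H$. Let $y_0,\dots,y_k$ be real numbers with $y_k=y_0$. Let $g_1,\dots,g_k$ be maps of size at most $\sigma$ such that
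\[
|g_t(y_t)-y_{t-1}|\le\tau_{4H}(y_{t-1}),\qquad t=1,\dots,k.
\]
Then $g_1\circ\dots\circ g_k$ is the identity function, or $g_t(y_t)=y_{t-1}$ for every $t$.
\end{proposition}

\begin{proof}
Let $\Gamma_t=g_1\circ\dots\circ g_t$, with $\Gamma_0$ the identity, and let $z_t=\Gamma_t(y_t)$. Each $\Gamma_t$ has size at most $H$. The numbers $z_t$ and $z_{t-1}$ are the images of $g_t(y_t)$ and $y_{t-1}$ under $\Gamma_{t-1}$. Put $\eta=2^{-2H}$ and $\delta=D_H(z_0)$. By \eqref{transport},
\[
|z_t-z_{t-1}|\le2^H\tau_{4H}(y_{t-1})\le\tau_{2H}(z_{t-1})\le\eta D_H(z_{t-1})\le\eta\,(\delta+|z_{t-1}-z_0|).
\]
Induction on $t$ gives
\[
|z_t-z_0|\le((1+\eta)^t-1)\delta\le(2^t-1)\eta\delta .
\]
If $\delta=0$, all $z_t$ are equal. Since $\Gamma_{t-1}$ is injective, $g_t(y_t)=y_{t-1}$ for every $t$.

Suppose that $\delta>0$. We have $z_k=\Gamma_k(z_0)$ and $k\le H$, so
\begin{equation}\label{almostfixed}
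|\Gamma_k(z_0)-z_0|<2^{-H}\delta .
\end{equation}
Write $\Gamma_k=(\alpha,\beta,\gamma)$. If $\alpha\ne\gamma$, then $1\le|\alpha-\gamma|\le2^H$, and
\[
|\Gamma_k(z_0)-z_0|=\frac{|\alpha-\gamma|}{\gamma}\,\Big|z_0-\frac{\beta}{\gamma-\alpha}\Big|\ge2^{-H}\delta .
\]
If $\alpha=\gamma$ and $\beta\ne0$, then $|\Gamma_k(z_0)-z_0|\ge2^{-H}$. Both cases contradict \eqref{almostfixed}. Hence $\Gamma_k$ is the identity.
\end{proof}

For the second fact, suppose that the vertices and edges of an undirected multigraph arrive one at a time, with loops allowed. A \emph{cover of radius $r$} maintains a family of clusters, each with a center. Vertices may \emph{join} several clusters and never leave them. When a vertex joins, it is given a fixed walk of at most $r$ edges from the center to itself. After each edge arrives, the cover must report a cluster that contains both of its ends.

The randomized rule below is the cluster sampling of Baswana and Sen \cite{BS}, used online as in the streaming spanners of \cite{Bas,Elkin}. The deterministic rule merges clusters in the manner of \cite{AGLP}.

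\begin{proposition}\label{cover}
Suppose that $\nu$ vertices arrive and that a bound $M\ge\max\{\nu,2\}$ is known. A cover of radius $r$ can be maintained in time $\tO(1)$ per arrival plus amortized time $\tO(r)$ per join, in either of the following ways.
\begin{enumerate}
\item[(a)] With $r,\kappa=O(\log M)$ and at most $\kappa\nu$ joins in expectation, provided the arrivals do not depend on the cover's coins.
\item[(b)] Deterministically, with $r,\kappa=2^{O(\sqrt{\log M})}$ and at most $\kappa\nu$ joins.
\end{enumerate}
\end{proposition}

\begin{proof}
Clusters and vertices have \emph{tiers} in $\{0,\dots,t\}$, where $t$ is fixed below. A vertex of tier $j$ has one permanent \emph{home} cluster in each of the tiers $0,\dots,j$. A new vertex has tier $0$, and its home is a new cluster centered at itself.

When an edge arrives, let $j$ be the smaller tier of its ends. Each end of tier $j$ joins the tier-$j$ home of the other end, unless it is already a member. Its walk is the other end's walk followed by the new edge. At least one of these two homes now contains both ends, and we report it.

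A tier-$j$ cluster may have a \emph{parent} of tier $j+1$, with a connecting walk from the parent's center to its own center. To \emph{promote} a member through the cluster is to raise that member's tier to $j+1$ and let it join the parent as its new home. Its walk there is the connecting walk followed by its walk in the cluster. The two versions differ only in how they create parents and when they promote.

(a) Let $t=\lceil\log_2M\rceil$. Each vertex has an independent fair coin for each tier below $t$. When a cluster of tier $j<t$ is created, we look at the tier-$j$ coin of its center. On heads, the cluster receives a new parent with the same center and an empty connecting walk. A vertex of tier $j$ is promoted as soon as it belongs to a tier-$j$ cluster with a parent. By induction, its walk in its tier-$j$ home has at most $j$ edges. So we may take $r=t+1$.

Fix $j<t$ and condition on the coins of the tiers below $j$. An edge whose ends both have tier at least $j$ changes no home of tier at most $j$ and no membership of tier below $j$. Hence the conditioning determines which vertices obtain tier-$j$ homes, what those homes are, and when they are obtained.

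For a vertex $u$ that obtains one, list its tier-$j$ home. Then list the tier-$j$ homes of its neighbors along the edges that arrive when both ends already have such homes, omitting repetitions. This list does not depend on the tier-$j$ coins. The vertex $u$ joins the listed clusters in order and stops at the first with heads. It thus joins at most two tier-$j$ clusters in expectation. Finally, the expected number of tier-$t$ clusters is $\nu2^{-t}\le1$. So $\kappa=2t+1$ suffices.

(b) Let $t=\lceil\sqrt{\log_2M}\,\rceil$ and $B=2^t$. We act when a vertex $u$ of tier $j$ has joined $B$ clusters of tier $j$. If one of them has a parent, we promote $u$ through it. Otherwise we create a cluster of tier $j+1$ centered at $u$ and make it the parent of all $B$ clusters. The connecting walks are the reversed walks of $u$. The vertex $u$ moves to tier $j+1$ and takes the new cluster as its home, with the empty walk. The work is charged to the $B$ joins.

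Every cluster of tier $j+1$ has $B$ children of its own, so tier $j$ has at most $\nu/B^j$ clusters. Tier $t$ has at most one, and no vertex goes beyond it. A vertex joins at most $B$ clusters in each tier, so $\kappa=B(t+1)$ suffices.

If walks in tier-$j$ homes have at most $r_j$ edges, then all walks in tier-$j$ clusters, and the connecting walks to those clusters, have at most $r_j+1$ edges. We may therefore take $r_0=0$ and $r_{j+1}=2(r_j+1)$. This gives $r_j=2^{j+1}-2$, so $r=2^{t+1}$ suffices.
\end{proof}

\section{Path-Finding Algorithm}\label{alg}

The algorithm has three main ingredients.
\begin{enumerate}
\item Road nodes are settled in order of decreasing value. Each label is a pointer into a value tree.
\item Two labels are compared by means of short intervals that contain them.
\item If the intervals meet, the answer is read from a sorted cluster. Clusters are sorted by comparisons at the next level, which has fewer nodes and more digits.
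\end{enumerate}
Algorithm \ref{outer} is the outer loop. In it, $V(i)$ denotes the value of the tree node $i.label$.

\begin{algorithm}[H]
\caption{Settle the nodes of the road network.}\label{outer}
\begin{algorithmic}[1]
\For{$i\in N$}
 \State $i.label\gets\textsc{Insert}(o,\ x\mapsto x+s_i)$; \ $i.next\gets$ stay
\EndFor
\While{some node is unsettled}
 \State settle an unsettled node $j$ with largest $V(j)$ \Comment{binary heap, using \textsc{Compare}}
 \For{$e=(i,j)\in E$}
  \State $e.label\gets\textsc{Insert}(j.label,F_e)$
  \If{$i$ is unsettled and $\textsc{Compare}(e.label,i.label)>0$}
   \State $i.label\gets e.label$; \ $i.next\gets e$
  \EndIf
 \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

We now construct the value tree. Take $r$ and $\kappa$ from either version of Proposition \ref{cover}, with $M=W+1$. Set
\[
K=4r,\qquad \ell_k=K^k,\qquad \sigma_k=8\ell_k,\qquad P_k=5\sigma_{k+1}.
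\]
The \emph{levels} are $k=0,\dots,h$, where $h$ is the least integer with $\ell_h>W$.

\paragraph{Anchors.}
Let the depth $d(u)$ be the total weight of the maps on the path from $o$ to $u$. For $k\ge1$, let $a_k(u)$ be the ancestor of $u$ closest to the root, possibly $u$ itself, whose depth is at least
\[
\theta=\ell_k\big(\lfloor d(u)/\ell_k\rfloor-1\big).
\]
Then $d(u)-d(a_k(u))<2\ell_k$. Let $A_0$ be the set of all tree nodes, and let $A_{k+1}=\{a_{k+1}(u):u\in A_k\}$. These sets only grow, and $A_h=\{o\}$. Moreover,
\begin{equation}\label{few}
|A_k|\le1+W/\ell_k\le2W/\ell_k\qquad(k<h).
\end{equation}
This is clear for $k=0$. For $k\ge1$, regard each tree edge as a segment whose length is its weight. If $a_k(u)\ne o$, then $\theta>0$, and $a_k(u)$ is determined by the point of depth $\theta$ on the path to $u$. Below that point, the path contains a stretch with depths in $(\theta,\theta+\ell_k]$. Different points have disjoint stretches, because their depths are multiples of $\ell_k$. The total length of the tree is at most $W$, which proves \eqref{few}.

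For $k<h$, each $u\in A_k$ stores at level $k$ the node $u^+=a_{k+1}(u)$ and the composition $\pi_u$ of the maps on the path from $u^+$ to $u$. Thus $x_u=\pi_u(x_{u^+})$ and $\|\pi_u\|\le2\ell_{k+1}$. We omit the level from this notation.

\paragraph{Enclosures.}
Each $u\in A_k$ also stores a $P_k$-enclosure $I_u$ of $x_u$, in the following sense.

\begin{definition}
A \emph{$P$-enclosure} of $x$ is a closed interval that contains $x$ and has length at most $\tau_P(x)$. Each endpoint is stored as $\rho+a2^{-t}$, where the fraction $\rho$ and the integer $a$ have $O(P)$ bits and the integer $t$ is written in binary.
\end{definition}

An enclosure can be far shorter than $2^{-P}$. For example, the number \eqref{example} is stored exactly in $O(\log n)$ bits.

The root has the enclosure $[0,0]$ at every level. An insertion adds the new node to $A_0$ and follows $u\mapsto u^+$ through the levels until it reaches a node already present at its level. The new enclosures are then computed in decreasing order of level. The enclosure $I_u$ is obtained from $\pi_u$ and the $P_{k+1}$-enclosure of $u^+$ by Proposition \ref{arith} below. That proposition applies because $P_{k+1}\ge4P_k\ge P_k+4\ell_{k+1}+2$.

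\paragraph{Clusters.}
Each level $k<h$ maintains a cover, with its own coins, of a multigraph on $A_k$. The edges are called \emph{links}. A link is a triple $(u,v,g)$ with $\|g\|\le\sigma_k$. It carries the map $g$ when traversed from $u$ to $v$, and $g^{-1}$ in the opposite direction.

Suppose that the walk of a member $u$ of a cluster carries $g_1,\dots,g_j$, in order from the center. Within this cluster, define
\[
\Gamma_u=g_1\circ\dots\circ g_j,\qquad \Phi_u=\Gamma_u\circ\pi_u,\qquad \operatorname{key}(u)=\Gamma_u(x_u)=\Phi_u(x_{u^+}).
\]
Since $r\sigma_k=2\ell_{k+1}$, we have
\begin{equation}\label{phisize}
\|\Phi_u\|\le4\ell_{k+1}=\sigma_{k+1}/2 .
\end{equation}
We store $\Phi_u$, but we never compute the key. The members are kept in a balanced search tree ordered by key, and members with equal keys share a position. With parent pointers and subtree sizes, the positions of two members can be compared in time $\tO(1)$ without any comparison of keys.

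Algorithm \ref{inner} answers queries at level $k$. We implement $\textsc{Compare}(u,v)$ as $\textsc{Sign}(0,u,v,\mathrm{id})$.

\begin{algorithm}[H]
\caption{Find the sign of $x_u-g(x_v)$, for $u,v\in A_k$ and $\|g\|\le\sigma_k$.}\label{inner}
\begin{algorithmic}[1]
\Function{Sign}{$k,u,v,g$}
 \If{$k=h$} \Return the sign of $-g(0)$ \EndIf
 \If{$I_u$ and $g(I_v)$ are disjoint} \Return $+1$ if $I_u$ is the higher interval, and $-1$ otherwise \EndIf
 \State give the link $(u,v,g)$ to the cover of level $k$; let $C$ be the reported cluster
 \For{each resulting join of a vertex $y$ to a cluster}
  \State insert $y$ in that cluster's search tree, comparing it with a member $z$ by
  \Statex \hspace{5em}$\textsc{Sign}(k+1,\ y^+,\ z^+,\ \Phi_y^{-1}\circ\Phi_z)$
 \EndFor
 \State \Return the sign of (position of $u$ in $C$) $-$ (position of $v$ in $C$)
\EndFunction
\end{algorithmic}
\end{algorithm}

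A vertex that has just arrived joins only new, empty clusters, so those joins need no comparisons.

\subsection{Proof of Correctness}

We first show that the comparisons are exact, and then that Algorithm \ref{outer} solves \eqref{bellman}.

\begin{proposition}\label{exact}
For every outcome of the coins, $\textsc{Sign}(k,u,v,g)$ returns the sign of $x_u-g(x_v)$.
\end{proposition}

\begin{proof}
We use downward induction on $k$. For $k=h$ we have $u=v=o$, and the claim is immediate.

Let $k<h$. By \eqref{phisize}, the maps in the recursive calls have size at most $\sigma_{k+1}$. Since $\Phi_y$ is increasing, the induction hypothesis shows that each such call returns the sign of $\operatorname{key}(y)-\operatorname{key}(z)$. Hence all clusters of level $k$ are correctly sorted.

If $I_u$ and $g(I_v)$ are disjoint, the answer is correct because they contain $x_u$ and $g(x_v)$. Suppose that they meet. Put $H=\sigma_{k+1}$, so that $P_k-2\sigma_k\ge4H+2$. The length of $I_u$ is at most $\frac14\tau_{4H}(x_u)$. By \eqref{transport}, the length of $g(I_v)$ is at most $\frac14\tau_{4H}(g(x_v))$. So $\Delta=|x_u-g(x_v)|$ satisfies
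\[
\Delta\le\tfrac14\tau_{4H}(x_u)+\tfrac14\big(\tau_{4H}(x_u)+\Delta\big),
\]
and therefore $\Delta\le\tau_{4H}(x_u)$. The intervals $I_v$ and $g^{-1}(I_u)$ also meet, so the same argument applies to $(v,u,g^{-1})$. Thus every link of level $k$ satisfies
\begin{equation}\label{link}
|g(x_v)-x_u|\le\tau_{4H}(x_u),\qquad |g^{-1}(x_u)-x_v|\le\tau_{4H}(x_v).
\end{equation}

Consider the closed walk that follows the walk of $u$ from the center of $C$, crosses the new link to $v$, and returns along the reversed walk of $v$. It has at most $2r+1$ links, and $(2r+1)\sigma_k\le H$. The composition of its maps is $\Gamma_u\circ g\circ\Gamma_v^{-1}$. By \eqref{link}, Proposition \ref{cycle} applies and leaves two cases.

In the first case, $\Gamma_v=\Gamma_u\circ g$ as functions. The keys of $u$ and $v$ are then $\Gamma_u(x_u)$ and $\Gamma_u(g(x_v))$. They are ordered in the same way as $x_u$ and $g(x_v)$.

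In the second case, every link on the closed walk is an exact equality. Then $x_u=g(x_v)$, and both keys equal the value of the center. The algorithm correctly returns $0$.
\end{proof}

\begin{proposition}\label{settle}
If \eqref{assume} holds, Algorithm \ref{outer} ends with $V=J^*$, and the actions $i.next$ form an optimal policy without cycles.
\end{proposition}

\begin{proof}
Labels only increase, so $V(i)\ge s_i$ throughout. Suppose that $e$ has ends $i$ and $j$, and that $V(i),V(j)\le\lambda$ at some moment. Then $c_e\le\lambda$ by \eqref{assume}. Since $F_e(V(j))$ is an average of $c_e$ and $V(j)$,
\begin{equation}\label{average}
F_e(V(j))\le\max\{V(i),V(j)\}.
\end{equation}
It follows that settling $j$ raises no unsettled label above $V(j)$. So nodes are settled in nonincreasing order of their final values.

Consider an edge $e=(i,j)$ at termination. If $j$ was settled before $i$, then $V(i)\ge F_e(V(j))$ because $e$ was examined while $i$ was unsettled. Otherwise $V(i)\ge V(j)$, and the same inequality follows from \eqref{average}. In addition, $V(i)$ equals $s_i$ or $F_e(V(j))$ with $e=i.next$, according to the stored action. So $V$ solves \eqref{bellman}, and the stored actions attain the maximum. Each stored edge leads to a node that was settled earlier, so there is no cycle.
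\end{proof}

It remains to bound the running times. We use the arithmetic bounds of Section \ref{impl}.

\begin{proof}[Proof of Theorem \ref{tree}]
The answers are exact by Proposition \ref{exact}. We have $h=O(\log W)$ and $P_h=O(K^2W)$. By Proposition \ref{arith}(b), all exponents in enclosures have absolute value $O(\sum_kP_k)$. They therefore have $O(\log W)$ bits.

Fix $k<h$. For a node of $A_k$, finding $u^+$ by walking up the tree and forming $\pi_u$ takes time $\tO(\ell_{k+1})$. Computing $I_u$ takes time $\tO(P_{k+1})=\tO(K^2\ell_k)$. By \eqref{few}, these costs total $\tO(K^2W)$ for the level.

Apart from the joins it causes, a call at level $k\le h$ takes time $\tO(P_k)$. The calls at level $0$ therefore cost $\tO(KW)$ in total. Every other call is charged to the join that makes it. A join at level $k$ forms one map $\Phi_y$ and makes $O(\log W)$ calls at level $k+1$, so it is charged $\tO(K^2\ell_k)$.

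By Proposition \ref{cover} and \eqref{few}, level $k$ has at most $2\kappa W/\ell_k$ joins, in expectation in version (a). For that version we must check independence. All answers at all levels are exact, so they do not depend on the coins used to obtain them. The anchors and enclosures use no coins. Hence the arrivals at level $k$ depend only on the coins of levels below $k$, and Proposition \ref{cover}(a) applies after conditioning on those coins.

Summing over the levels gives time $\tO(\kappa K^2W)$. The two choices of $r$ and $\kappa$ give the two stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Algorithm \ref{outer} makes one insertion for each node and one for each edge. The weight of each map is at most a constant times the length of the corresponding input numbers, so the total weight is $O(L)$. Every value is an average of numbers $c_e$ and $s_i$, and so lies in $[-1,1]$. The algorithm makes $O(L\log L)$ comparisons.

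At the end, $e.label$ has value $F_e(J^*(j))$ for every $e=(i,j)$. Comparing it, and the initial label of $i$, with the final label of $i$ identifies all maximizing actions. Comparing consecutively settled nodes identifies all ties in the order. These steps add $O(L)$ comparisons. The result follows from Proposition \ref{settle} and Theorem \ref{tree} with $W=O(L\log L)$.
\end{proof}

Any single value $J^*(i)$ can afterwards be written as an exact fraction in time $\tO(L)$, by composing the maps along the route from $i$.

The value tree is also useful when \eqref{assume} fails, so that driving in circles may be optimal.

\begin{proposition}\label{check}
Consider any rational instance, and a stationary policy $\mu$ that at each node either stays or takes an edge. Within the time bounds of Theorem \ref{main}, one can decide whether $\mu$ is optimal and find at every node a best action with respect to its value function $J_\mu$.
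\end{proposition}

\begin{proof}
The cycles of $\mu$ are disjoint. On each cycle choose a node $i$ and compose the maps $F_e$ around the cycle from $i$. The resulting triple has $\alpha<\gamma$, and $J_\mu(i)=\beta/(\gamma-\alpha)$. These fractions have $O(L)$ bits in total and are computed in time $\tO(L)$. Insert them, and all numbers $s_i$, as children of the root by translations.

This represents $J_\mu$ at the chosen nodes and at the nodes where $\mu$ stays. Working backward along $\mu$, insert the value of every other node below that of its successor. Then insert $F_e(J_\mu(j))$ for every edge $e=(i,j)$. The total weight is $O(L)$, and all values lie in $[-1,1]$. With $O(L)$ comparisons we find the best actions and test whether $J_\mu$ satisfies \eqref{bellman}.
\end{proof}

\section{Implementation}\label{impl}

This section implements the operations on enclosures. It uses only the definitions, inequality \eqref{transport}, and two classical facts.

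First, $P$-bit integers can be multiplied and divided in time $\tO(P)$ \cite{GG}. Consequently, maps of total weight $P$ can be composed in time $\tO(P)$ by multiplying in a balanced order. Second, given an $O(P)$-bit fraction, a nearest fraction with denominator at most $2^P$ can be found in time $\tO(P)$. It is a convergent or an intermediate fraction of the continued fraction expansion \cite{Khinchin}, which can be computed in that time \cite{Sch}.

\begin{proposition}\label{arith}
Let $P\ge1$, and suppose that the exponents in the given enclosures have $O(\log W)$ bits.
\begin{enumerate}
\item[(a)] Given $P$-enclosures $I,I'$ and a map $g$ with $\|g\|\le P$, one can decide in time $\tO(P)$ whether $I$ lies below, meets, or lies above $g(I')$.
\item[(b)] Let $y=g(x)\in[-1,1]$, let $\|g\|\le\sigma$ for an integer $\sigma$, and let $P'\ge P+2\sigma+2$. From a $P'$-enclosure of $x$, one can compute a $P$-enclosure of $y$ in time $\tO(P')$. The largest absolute value of an exponent grows by $O(P')$.
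\end{enumerate}
\end{proposition}

\begin{proof}
We begin with a routine for a sum $\Sigma$ of at most three terms $\lambda_j2^{-t_j}$, where the $\lambda_j$ are fractions with $O(P')$ bits. Given $k=O(P')$, it finds the sign of $\Sigma$. It also rounds $\Sigma$ up or down to a number $a2^{-t}$, with relative error at most $2^{-k}$ and with $a$ of $k+O(1)$ bits.

Clear denominators, discard zero terms, and order the others so that $t_1\le t_2\le t_3$. Let the integer coefficients have at most $B$ bits. If $t_2-t_1\ge B+k+4$, the later terms together are at most $2^{-k-3}$ times the first in absolute value. They do not affect the sign and can be absorbed in the rounding. Otherwise, add the first two terms exactly, which gives one term with an $O(P')$-bit coefficient, and repeat. After at most two such additions, either $\Sigma=0$ or a single term dominates. A division by the common denominator completes the rounding. The time is $\tO(P')$, and $|t|\le\max_j|t_j|+O(P')$.

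(a) The difference between an endpoint of $I$ and an endpoint of $g(I')$ is such a sum, with $P'=P$.

(b) The image under $g$ of the given enclosure contains $y$. By \eqref{transport}, its length is at most $\tau_{P+2}(y)\le\frac14\tau_P(y)$. Let $z$ be one of its endpoints. Then $|z|\le\frac98$ and $D_P(z)\le\frac54D_P(y)$. Also, $z$ is a sum of two terms of the form above.

Put $\varepsilon=2^{-2P-2}$. Use the routine, followed by truncation, to find a dyadic fraction $z'$ of $O(P)$ bits with $|z-z'|\le\varepsilon$. Let $\rho$ be a fraction nearest to $z'$ among those with denominator at most $2^P$. We claim that
\[
|z-\rho|\le3D_P(z).
\]
Let $\rho^*$ be such a fraction nearest to $z$. The claim is clear if $\rho=\rho^*$. Otherwise
\[
4\varepsilon\le|\rho-\rho^*|\le2|z'-\rho^*|\le2(D_P(z)+\varepsilon).
\]
Hence $\varepsilon\le D_P(z)$, and $|z-\rho|\le\varepsilon+|z'-\rho^*|\le D_P(z)+2\varepsilon\le3D_P(z)$.

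Now round $z-\rho$ to a number $a2^{-t}$ with relative error at most $2^{-P-4}$. Round downward for the left endpoint and upward for the right endpoint, and replace $z$ by $\rho+a2^{-t}$. Both $\rho$ and $a$ have $O(P)$ bits, with an absolute implied constant. Each endpoint moves outward by at most
\[
2^{-P-4}\cdot3\cdot\tfrac54D_P(y)=\tfrac{15}{64}\tau_P(y).
\]
The new interval contains $y$ and has length at most $(\frac14+\frac{30}{64})\tau_P(y)\le\tau_P(y)$.
\end{proof}

\section{Conclusion}

For rational instances satisfying \eqref{assume}, an exactly optimal between-ride policy can be found in expected time near-linear in the input length. This holds even when the list of optimal values, written as fractions, has quadratic length. The gain is in the cost of exact arithmetic, since the number of label operations is that of Dijkstra's method. The bounds are asymptotic, and we report no experiments.

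Three questions remain. A deterministic cover with polylogarithmic $r$ and $\kappa$, and with the update times of Proposition \ref{cover}, would make the deterministic algorithm near-linear. Without \eqref{assume}, we can verify a policy in near-linear expected time, but we do not show how to find an optimal one that quickly. Finally, it would be interesting to treat inputs in which the rates and travel times are rational, so that exact comparisons involve sums of exponentials.

\end{document}
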